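# Adversarial Kernelized Contextual Bandits Go Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of contextual bandits with i.i.d. contexts and adversarial losses from a reproducing kernel Hilbert space, jointly in the horizon $T$ and the number of actions $K$. Under polynomial eigendecay with exponent $c>1$, it is
$$\sqrt{KT\,\min\{T^{1/(c+1)},\,(T/K)^{1/c}\}}$$
up to a factor $O(\sqrt{\ln K})$, with a phase transition at $K=T^{1/(c+1)}$. Under exponential eigendecay it is $\sqrt{KT\ln(eT/K)}$, up to the same factor. This improves the bound $\tilde O(KT^{\frac12(1+\frac1c)})$ of Neu, Olkhovskaya and Vakili polynomially in both parameters, and disproves their conjecture that its exponent in $T$ is optimal. Our algorithm needs no context simulator and runs in time $O(T^3)$. Its guarantee holds with high probability against adaptive adversaries.

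## 1 Introduction

A contextual bandit learner repeatedly sees a context, picks one of $K$ actions, and observes the loss of that action only. To carry this information over to new contexts, it needs a model of the losses. Neu and Olkhovskaya (2020) studied i.i.d. contexts with linear losses chosen by an adversary. Near-optimal regret is attainable there with a simulator of the context distribution (Dai et al., 2023). Liu et al. (2023) and van Erven et al. (2025) removed the simulator at the price of higher powers of the dimension.

Neu, Olkhovskaya and Vakili (2024) extended the model to losses in a reproducing kernel Hilbert space (RKHS). With a simulator and $O(KT^5)$ operations, they obtained expected regret $O(KT^{\frac12(1+\frac1c)}\sqrt{\ln T})$ under polynomial eigendecay and $O(K\sqrt{T\ln^3T})$ under exponential eigendecay. They conjectured that the dependence on $K$ can be improved and that the dependence on $T$ cannot. To our knowledge, theirs are still the best published bounds for this problem. Zhang et al. (2026) and Iwazaki (2026) have since obtained the same exponent in a non-contextual problem with a kernel over actions, where it is optimal for Matérn kernels.

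Our main contribution is a pair of upper and lower bounds that match, up to $O(\sqrt{\ln K})$, for all $2\le K\le T$:

| Eigendecay | Neu et al. (2024) | Minimax rate |
|---|---|---|
| polynomial, $K\le T^{1/(c+1)}$ | $KT^{\frac12+\frac1{2c}}\sqrt{\ln T}$ | $K^{\frac12}\,T^{\frac12+\frac1{2(c+1)}}$ |
| polynomial, $K\ge T^{1/(c+1)}$ | $KT^{\frac12+\frac1{2c}}\sqrt{\ln T}$ | $K^{\frac12-\frac1{2c}}\,T^{\frac12+\frac1{2c}}$ |
| exponential | $K\sqrt{T\ln^3T}$ | $\sqrt{KT\ln(eT/K)}$ |

For fixed $K$, our bounds match up to constants.

Like Neu and Olkhovskaya (2020), we run exponential weights at every context. Like Neu et al. (2024), we make the loss estimates optimistic. We add three ingredients.

- A bonus lets us pay for the mean squared bias of a ridge estimator instead of its pointwise bias.
- We estimate the losses of a block of rounds using the contexts of the *next* block, which the adversary could not have anticipated.
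- Within each block, an online regression procedure earns back the cost of updating the policy rarely.

Freezing a policy over a block to cope with an unknown context distribution is an idea of Schneider and Zimmert (2023). Other borrowed tools are credited where they appear.

Section 2 sets up the problem, Section 3 states the algorithm and results, Section 4 contains the analysis, and Section 5 discusses it. The appendices contain the longer proofs and the implementation.

**Notation.** We write $(v\otimes w)u=\langle w,u\rangle v$ and $\|v\|_B^2=\langle v,Bv\rangle$. The projection of a real number onto $[-r,r]$ is $\mathrm{clip}_r$. The symbol $C$ denotes constants that never depend on $K$, $T$ or $\delta$.

## 2 Preliminaries

### 2.1 Adversarial contextual bandits

In round $t=1,\dots,T$, the adversary picks a loss function $\ell_t:\mathcal X\times[K]\to[-1,1]$. A context $X_t$ is then drawn from an unknown distribution $\mathcal D$, independently of everything so far. The learner sees $X_t$, plays $A_t$, and observes $\ell_t(Z_t)$, where $Z_t=(X_t,A_t)$.

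The adversary may use the whole past, including the learner's past random draws. Let $\mathcal F_t$ contain everything up to the end of round $t$, together with $\ell_{t+1}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We consider
$$R_T=\sup_{\pi:\mathcal X\to[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(Z_t)-\ell_t(X_t,\pi(X_t))\big),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\ell_t(Z_t)-\int\min_a\sum_{t=1}^T\ell_t(x,a)\,d\mathcal D(x).$$
The first is the regret studied by Neu et al. (2024). The second chooses the comparator after the losses are realized, so $R_T\le\mathbb E\,\mathrm{Reg}_T$.

### 2.2 RKHS loss functions

The learner knows a kernel $\kappa(x,x')=\langle\varphi(x),\varphi(x')\rangle$ with $\varphi(x)\in\ell_2$ and $\|\varphi(x)\|\le1$. Its RKHS is $\mathcal H$. The losses have the form $\ell_t(x,a)=\langle f_{t,a},\varphi(x)\rangle$ with $\|f_{t,a}\|\le1$.

For $z=(x,a)$, let $\phi(z)\in\ell_2^K$ have $\varphi(x)$ in position $a$ and zeros elsewhere. Then $\ell_t(z)=\langle f_t,\phi(z)\rangle$, where
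$$f_t\in\mathcal B=\{f\in\ell_2^K:\ \|f_a\|\le1\text{ for all }a\}.$$
Every $f\in\mathcal B$ has $\|f\|^2\le K$. We also write $f(z)=\langle f,\phi(z)\rangle$.

**Assumption 1.** For all $j$, $\int\varphi_j^2\,d\mathcal D\le\mu_j$, where either $\mu_j=gj^{-c}$ with $c>1$ (polynomial decay), or $\mu_j=ge^{-cj}$ with $c>0$ (exponential decay).

Neu et al. (2024) assume this decay for the Mercer eigenvalues, and their proof uses that the eigenfunctions are bounded by one. These conditions imply Assumption 1. It also follows from eigenvalue decay alone when $\mathcal D$ has a bounded density with respect to the Mercer measure. This covers the Matérn-$\nu$ kernel on $[0,1]^d$, with $c=1+2\nu/d$ (Seeger et al., 2008).

Let $\Sigma=\int\varphi\otimes\varphi\,d\mathcal D$ and $d_{\rm eff}(\rho)=\operatorname{tr}(\Sigma(\Sigma+\rho I)^{-1})$. Jensen's inequality, applied to each diagonal entry, gives $d_{\rm eff}(\rho)\le\sum_j\mu_j/(\mu_j+\rho)$. For $\rho\le1$, the two decay profiles therefore give, respectively,
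$$d_{\rm eff}(\rho)\le C\rho^{-1/c}\qquad\text{and}\qquad d_{\rm eff}(\rho)\le C\ln(e/\rho).\tag{1}$$

## 3 Algorithm and main result

The algorithm takes an even block length $n$ and a regularization level $\rho>0$. It sets
$$\tau=\frac{n\rho}K,\qquad\beta=\frac{\min\{\tau,\sqrt{K\rho}\}}K,\qquad\eta=\frac1{2000}.$$
Block $s$ is $I_s=\{(s-1)n+1,\dots,sn\}$, and it is *active* if $2\le s\le\lfloor T/n\rfloor-1$. Fewer than $3n$ rounds lie outside active blocks, and there the learner plays arbitrarily.

Each active block produces an estimate $\hat\ell_s$ of its average loss $\bar\ell_s=\frac1n\sum_{t\in I_s}\ell_t$. The *base policy* of block $s$ is
$$p_s(a|x)\propto\exp\Big(-\eta\sum_{\substack{s'<s\text{ active}\\ s'\equiv s\ (\mathrm{mod}\ 3)}}\hat\ell_{s'}(x,a)\Big).$$
Thus three copies of exponential weights take turns, as in the treatment of delays by Weinberger and Ordentlich (2002). Let $P_s$ be the law of $(X,A)$ when $X\sim\mathcal D$ and $A\sim p_s(\cdot|X)$.

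In each round, the learner draws two candidates from $p_s$ and leans toward the one predicted to be better. The prediction uses the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

> **Algorithm 1: play in an active block $s$**
>
> **Initialization.** For each of the $n$ contexts $x$ of block $s-1$, draw fresh independent actions $a^+,a^-\sim p_s(\cdot|x)$ and form $\psi=\frac12(\phi(x,a^+)-\phi(x,a^-))$. Let $\Lambda$ be $\tau I$ plus the sum of these $n$ operators $\psi\otimes\psi$. Let $u=0$.
>
> **For $t\in I_s$:**
> 1. Draw $A_t^+,A_t^-\sim p_s(\cdot|X_t)$ independently, and set $\psi_t=\frac12(\phi(X_t,A_t^+)-\phi(X_t,A_t^-))$.
> 2. Add $\psi_t\otimes\psi_t$ to $\Lambda$, and set $v_t=\mathrm{clip}_{1/2}\langle\psi_t,\Lambda^{-1}u\rangle$.
> 3. Draw $\sigma_t=\pm1$ with probability $(1\mp v_t)/2$, and play $A_t=A_t^{\sigma_t}$.
> 4. Set $Y_t=\ell_t(Z_t)/(1-\sigma_tv_t)$ and $y_t=\sigma_tY_t/4$. Add $y_t\psi_t$ to $u$.

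The estimate is formed one block later. It places the query point in its own design operator, a device also used by Forster and Warmuth (2002).

> **The estimate $\hat\ell_s$, formed at the end of block $s+1$**
>
> Give each of the first $n-1$ contexts of block $s+1$ a fresh action from $p_s$, and call the resulting pairs $W_1,\dots,W_{n-1}$. Draw $M$ uniformly from $\{n/2,\dots,n-1\}$. With $V_k=\tau I+\sum_{i\le k}\phi(W_i)\otimes\phi(W_i)$, define for $z=(x,a)$
> $$w_k(z,z')=(k+1)\big\langle\phi(z),\big(V_k+\phi(z)\otimes\phi(z)+\phi(z')\otimes\phi(z')\big)^{-1}\phi(z')\big\rangle,$$
> $$b_s(z)=\|\phi(z)\|^2_{(V_{n/2}+\phi(z)\otimes\phi(z))^{-1}}+\min\Big\{1,\frac\beta{p_s(a|x)}\Big\},$$
> $$\hat\ell_s(z)=\mathrm{clip}_2\Big(\frac1n\sum_{t\in I_s}w_M(z,Z_t)\,Y_t\Big)-20\,b_s(z).$$

The second term of $b_s$ is a capped version of the Exp3.P bonus (Auer et al., 2002). Appendix C implements the whole algorithm with $O(T^3)$ arithmetic operations and kernel evaluations.

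To state the results, set
$$m_*=\min\{T^{1/(c+1)},(T/K)^{1/c}\},\quad\rho=m_*^{-c}\qquad\text{under polynomial decay},$$
$$m_*=\ln(eT/K),\quad\rho=K/T\qquad\text{under exponential decay}.$$

**Theorem 1.** *Let $2\le K\le T$ and $\delta\in(0,1)$, and suppose Assumption 1 holds. Run the algorithm with $\rho$ as above and $n=2\lceil\sqrt{KTm_*/\ln(K/\delta)}\,\rceil$. Against any adaptive adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\sqrt{KTm_*\ln(K/\delta)}.$$
*With the tuning for $\delta=1/2$, we have $R_T\le\mathbb E\,\mathrm{Reg}_T\le C\sqrt{KTm_*\ln K}$. Here $C$ depends only on $g$ and $c$.*

**Theorem 2.** *For either decay profile and any $g,c$, there are a kernel and a distribution $\mathcal D$ satisfying Assumption 1, with Mercer eigenfunctions bounded by one, for which the following holds. For all $2\le K\le T$ and every learner, even one that knows $\mathcal D$, some fixed admissible sequence of $[0,1]$-valued losses forces*
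$$R_T\ge C^{-1}\sqrt{KTm_*}.$$
*The same bound holds for every Matérn kernel on $[0,1]^d$ with uniform contexts, with $c=1+2\nu/d$.*

Theorem 2 is proved in Appendix B.

## 4 Analysis

Until Section 4.4, $n$ and $\rho$ are arbitrary. Put
$$D=1+Kd_{\rm eff}(\rho),\qquad\epsilon=D/n+\rho+K\beta,\qquad\mathbb E^s=\mathbb E[\,\cdot\mid\mathcal F_{(s-2)n}].$$
The policy $p_s$ is $\mathcal F_{(s-2)n}$-measurable. Everything attached to block $s$ is $\mathcal F_{(s+1)n}$-measurable, and is therefore fixed under $\mathbb E^{s+3}$.

We have $|v_t|,|y_t|\le\frac12$. Averaging first over $\sigma_t$ shows that, for $t\in I_s$ and any fixed bounded function $w$,
$$\mathbb E_t[w(Z_t)Y_t]=\int w\ell_t\,dP_s,\qquad\mathbb E_t[w(Z_t)^2Y_t^2]\le2\int w^2\,dP_s,\tag{2}$$
$$\mathbb E_t[y_t\mid X_t,A_t^\pm]=\tfrac14\langle f_t,\psi_t\rangle,\qquad\mathbb E_t[\ell_t(Z_t)+4v_ty_t]=\int\ell_t\,dP_s.\tag{3}$$
Let $\mathcal M_T$ be the sum of $\ell_t(Z_t)+4v_ty_t-\int\ell_t\,dP_s$ over the rounds of active blocks. By (3), it is a martingale with increments bounded by $3$.

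Write $\xi_s=\hat\ell_s-\bar\ell_s$ and $G_s=\frac4n\sum_{t\in I_s}v_ty_t$. Since $0\le b_s\le2$, we have $|\xi_s|\le43$. For each of the three residue classes $\mathcal E$ of active blocks, define

- the auxiliary regret $\tilde R_{\mathcal E}=\sum_{s\in\mathcal E}\int\hat\ell_s\,dP_s-\int\min_a\sum_{s\in\mathcal E}\hat\ell_s(x,a)\,d\mathcal D(x)$;
- the overestimation error $B^*_{\mathcal E}=\int\max_a\sum_{s\in\mathcal E}\xi_s(x,a)\,d\mathcal D(x)$;
- the underestimation error $B_{\mathcal E}=-\sum_{s\in\mathcal E}\int\xi_s\,dP_s$.

A minimum of sums is at least the sum of the minima, so
$$\mathrm{Reg}_T\le6n+\mathcal M_T+n\sum_{\mathcal E}\Big(\tilde R_{\mathcal E}+B^*_{\mathcal E}+B_{\mathcal E}-\sum_{s\in\mathcal E}G_s\Big).\tag{4}$$

We use two elementary facts repeatedly. Let $F(Q)=\operatorname{tr}(Q(Q+\tau I)^{-1})$ and $\Sigma_s=\int\phi\otimes\phi\,dP_s$.

**Lemma 3.** *Let $\chi_1,\dots,\chi_k$ be i.i.d. with $Q=\mathbb E[\chi_1\otimes\chi_1]$, and suppose $kQ\preceq n\Sigma_s$. Then $F(kQ)\le D$ and*
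$$\mathbb E\|\chi_k\|^2_{(\tau I+\sum_{i\le k}\chi_i\otimes\chi_i)^{-1}}\le D/k.$$

*Proof.* The map $F$ is monotone and concave. The operator $\Sigma_s$ is block diagonal, and its $K$ blocks sum to $\Sigma$. Hence
$$F(kQ)\le F(n\Sigma_s)\le KF(n\Sigma/K)=Kd_{\rm eff}(\rho).$$
By exchangeability, the expectation in the statement equals $\frac1k\mathbb EF(\sum_i\chi_i\otimes\chi_i)$, which is at most $F(kQ)/k$. ∎

**Lemma 4.** *Let $U_i\le1$ be adapted to $(\mathcal G_i)$, and suppose $\mathbb E[U_i+U_i^2\mid\mathcal G_{i-1}]\le\theta_i$ for a predictable sequence $\theta_i$. Then $\mathbb E\exp\sum_i(U_i-\theta_i)\le1$. In particular, $\sum_iU_i\le\sum_i\theta_i+\ln(1/\delta)$ with probability at least $1-\delta$.*

*Proof.* Use $e^x\le1+x+x^2$ for $x\le1$, the tower rule, and Markov's inequality. ∎

### 4.1 The bias of the loss estimator

The key lemma says that the bonus covers the error of the estimator, apart from a remainder that *does not depend on the action*. This remainder can therefore be averaged over $\mathcal D$, whatever the comparator plays. The proof is in Appendix A.1.

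**Lemma 5.** *Let $\bar b_s=\mathbb E^sb_s$. There is an $\mathcal F_{(s-2)n}$-measurable function $\omega_s:\mathcal X\to[0,\infty)$ with $\int(\bar b_s+\omega_s)\,dP_s\le2\epsilon$ such that, at every $z=(x,a)$,*
$$\mathbb E^s\xi_s\le19\omega_s-\bar b_s,\qquad-\mathbb E^s\xi_s\le39(\bar b_s+\omega_s),\qquad\eta\,\mathbb E^s\xi_s^2\le\bar b_s+\omega_s.$$

**Lemma 6.** *For each class $\mathcal E$, each of the following holds with probability at least $1-\delta$:*
$$B^*_{\mathcal E}\le40|\mathcal E|\epsilon+\frac{\ln(K/\delta)}\eta,\qquad B_{\mathcal E}+2\eta\sum_{s\in\mathcal E}\int\xi_s^2\,dP_s\le86|\mathcal E|\epsilon+\frac{\ln(1/\delta)}\eta.$$

*Proof.* By Jensen's inequality,
$$\exp\Big(\eta B^*_{\mathcal E}-20\eta\sum_{s\in\mathcal E}\int\omega_s\,d\mathcal D\Big)\le\int\sum_a\exp\Big(\eta\sum_{s\in\mathcal E}\big(\xi_s(x,a)-20\omega_s(x)\big)\Big)d\mathcal D(x).$$
Lemma 5 gives $\mathbb E^s[\xi_s+\eta\xi_s^2]\le20\omega_s$. By Lemma 4, the right side has expectation at most $K$. Markov's inequality proves the first claim.

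For the second, let $U_s=\eta\int(2\eta\xi_s^2-\xi_s)\,dP_s$. Since $|\xi_s|\le43$, we have $U_s\le1$ and $U_s^2\le2\eta^2\int\xi_s^2\,dP_s$. Lemma 5 then gives
$$\mathbb E^s[U_s+U_s^2]\le\eta\int\mathbb E^s[4\eta\xi_s^2-\xi_s]\,dP_s\le86\eta\epsilon,$$
and Lemma 4 applies. ∎

### 4.2 Bounding the auxiliary regret

Let $\mathcal V_s=\int\operatorname{Var}_{a\sim p_s(\cdot|x)}\big(\bar\ell_s(x,a)\big)\,d\mathcal D(x)$.

**Lemma 7.** *Almost surely, $\tilde R_{\mathcal E}\le\frac{\ln K}\eta+2\eta\sum_{s\in\mathcal E}\big(\mathcal V_s+\int\xi_s^2\,dP_s\big)$.*

*Proof.* On loss vectors with $\eta c_s(a)\ge-1$, exponential weights has regret at most $\frac{\ln K}\eta+\eta\sum_s\sum_ap_s(a)c_s(a)^2$ (Auer et al., 2002). Fix $x$ and take
$$c_s(a)=\hat\ell_s(x,a)-\sum_{a'}p_s(a'|x)\bar\ell_s(x,a').$$
This shift changes neither the weights nor the regret, and $|c_s(a)|\le43$. Each $c_s(a)$ is $\xi_s(x,a)$ plus the centered value of $\bar\ell_s(x,a)$. Bound its square by twice the sum of the two squares, and integrate over $x$. ∎

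### 4.3 The gain within a block

Because $\eta$ is a constant, the terms $\mathcal V_s$ could contribute linear regret. However, a large $\mathcal V_s$ means that the two candidates differ persistently during the block, and Algorithm 1 profits from this. The following lemma is proved in Appendix A.2.

**Lemma 8.** *The shortfall $\Delta_s=\max\{0,\ \mathcal V_s/256-G_s\}$ satisfies $\Delta_s\le2$ and $\mathbb E^s\Delta_s\le\epsilon$.*

Apply Lemma 4 to $\Delta_s/2$ and use $2\eta\le1/256$. With probability at least $1-\delta$,
$$\sum_{s\in\mathcal E}(2\eta\mathcal V_s-G_s)\le2|\mathcal E|\epsilon+2\ln(1/\delta).\tag{5}$$

### 4.4 The proof of Theorem 1

By Azuma's inequality, $\mathcal M_T\le3\sqrt{2T\ln(1/\delta)}\le3(n\ln(1/\delta)+T/n)$ with probability at least $1-\delta$. Insert this bound, Lemmas 6 and 7, and (5) into (4), and take a union bound over the ten events involved. For every kernel and every $\delta\in(0,1)$, with probability at least $1-\delta$,
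$$\mathrm{Reg}_T\le C\Big(n\ln\frac K\delta+\frac{T(1+Kd_{\rm eff}(\rho))}n+T\rho+T\min\Big\{\frac{n\rho}K,\sqrt{K\rho}\Big\}\Big),\tag{6}$$
where $C$ is an absolute constant.

Now use the stated tuning and write $L=\ln(K/\delta)$. Since $\mathrm{Reg}_T\le2T$ and $m_*\ge1$, we may assume $L\le T$. By (1), $d_{\rm eff}(\rho)\le Cm_*$, so the first two terms of (6) are $O(\sqrt{KTm_*L})$. For the last two terms there are two cases.

- If $\rho=K/T$, they sum to at most $K+n$. This covers exponential decay, and polynomial decay with $K\ge T^{1/(c+1)}$.
- Otherwise $\rho=m_*/T$ with $m_*\le T$, and they sum to at most $m_*+\sqrt{KTm_*}$.

Both sums are $O(\sqrt{KTm_*L})$, which proves the first claim. For the second, keep the tuning for $\delta=1/2$ and integrate the tail bound (6), which holds at all confidence levels. ∎

## 5 Discussion

The two regimes have a simple explanation. Divide the context space into $m$ cells, each with one good action. Finding these actions costs regret $\sqrt{KTm}$ when their advantage is $\sqrt{mK/T}$. Each action has its own norm budget and is good in about $\max\{1,m/K\}$ cells. The budget therefore requires $m^c\max\{K,m\}\lesssim T$, and the largest solution is of order $m_*$. The information-gain exponent $1/c$ appears only when each action can spend its whole budget on one cell. Lower bounds for kernels over actions, such as that of Scarlett et al. (2017), use a single bump, which is why they do not transfer to a fixed number of actions.

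For fixed $K$, the exponent $\frac{c+2}{2c+2}$ is familiar from stochastic nonparametric contextual bandits (Rigollet and Zeevi, 2010; Foster and Rakhlin, 2020; Hu et al., 2022). For Matérn kernels, it can also be reached by running Exp4 over a cover of the loss class. That approach takes exponential time, and its standard analysis gives the factor $K^{c/(c+1)}$, which is suboptimal for every $c>1$. Oracle-efficient methods for finite policy classes (Banihashem and Hajiaghayi, 2026) share this dependence on the size of the cover. Neither approach reveals the second regime.

Two questions remain open. We do not know whether the factor $\sqrt{\ln K}$ is necessary, or whether the rate can be attained without knowing $c$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
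- K. Banihashem, M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- Y. Dai, H. Luo, C.-Y. Wei, J. Zimmert. Refined regret for adversarial MDPs with linear function approximation. *ICML*, 2023.
- T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*, 2025.
- J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- Y. Hu, N. Kallus, X. Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*, 2022.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
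- H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- G. Neu, J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.
- G. Neu, J. Olkhovskaya, S. Vakili. Adversarial contextual bandits go kernelized. *ALT*, 2024.
- P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.
- M. Seeger, S. Kakade, D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory*, 2008.
- V. Vovk. Competitive on-line statistics. *Int. Stat. Review*, 2001.
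- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

## Appendix A. Omitted proofs

Fix an active block $s$, condition on $\mathcal F_{(s-2)n}$, and drop the index $s$. Let $\bar f=\frac1n\sum_{t\in I_s}f_t$, a random element of $\mathcal B$.

### A.1 Proof of Lemma 5

In Steps 1–3, fix $z=(x,a)$ and a deterministic $f\in\mathcal B$.

**Step 1: leverages and residuals.** For a sample size $k$, let $W_0=z$ and let $W_1,\dots,W_k$ be i.i.d. from $P$. For $0\le i,j\le k$, put
$$V=\tau I+\sum_{i=0}^k\phi(W_i)\otimes\phi(W_i),\qquad H_{ij}=\langle\phi(W_i),V^{-1}\phi(W_j)\rangle,\qquad q_i=f(W_i).$$
Since $0\preceq H\prec I$, we have $H^2\preceq H$, and hence
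$$\sum_{j\ne i}H_{ij}^2\le H_{ii}(1-H_{ii}).\tag{7}$$
Let $H^{(j)}$ be the same matrix computed without $W_j$. The Sherman–Morrison formula gives, for $j\notin\{0,i\}$,
$$H^{(j)}_{0i}=H_{0i}+\frac{H_{0j}H_{ij}}{1-H_{jj}}.\tag{8}$$
Set $h_k=\mathbb EH_{00}$ and $\Xi=\sum_{j\ge1}H_{0j}^2/(1-H_{jj})$. Taking $i=0$ in (8) shows that $\mathbb E\,\Xi=k(h_{k-1}-h_k)$. In particular, $h_k$ is nonincreasing.

We have $\bar b(z)=h_{n/2}+\min\{1,\beta/p(a|x)\}$. Lemma 3 with $n/2+1$ vectors therefore gives
$$\int\bar b\,dP\le2D/n+K\beta.\tag{9}$$

The fitted values and residuals of ridge regression are
$$(Hq)_i=\langle\phi(W_i),(I-\tau V^{-1})f\rangle,\qquad\varrho_i=q_i-(Hq)_i=\langle\phi(W_i),\tau V^{-1}f\rangle.$$
Both are at most one in absolute value, because $V$ is block diagonal, $0\preceq\tau V^{-1}\preceq I$, and every block of $f$ has norm at most one. Let
$$r_k=\mathbb E|\varrho_0|,\qquad S_k=\sum_{i\ge1}H_{0i}q_i=q_0-H_{00}q_0-\varrho_0.$$
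Then
$$|S_k|\le2,\qquad\mathbb E|S_k-q_0|\le h_k+r_k.\tag{10}$$

**Step 2: the bonus covers the residual.** We claim that for $k\ge n/2$ there is a function $\omega_{k,f}\ge0$ of the context alone such that
$$r_k(z)\le\bar b(z)+\omega_{k,f}(x),\qquad\int\omega_{k,f}\,d\mathcal D\le K\beta/4.\tag{11}$$

Suppose first that $K\beta=\tau$. Cauchy–Schwarz within block $a$ gives $|\varrho_0|\le\sqrt{\tau H_{00}}\le H_{00}+\tau/4$. So $\omega_{k,f}=\tau/4$ works.

Otherwise $\rho=K\beta^2$. Here we use the step behind regression-based contextual bandit algorithms (Foster and Rakhlin, 2020). By $|\varrho_0|\le1$ and the AM–GM inequality,
$$|\varrho_0|\le\min\Big\{1,\frac\beta{p(a|x)}\Big\}+\frac{p(a|x)\varrho_0^2}{4\beta}.$$
Take $\omega_{k,f}(x)=\frac1{4\beta}\sum_{a'}p(a'|x)\,\mathbb E\varrho_0(x,a')^2$, where $\varrho_0(x,a')$ is the residual for $W_0=(x,a')$. For every sample,
$$\sum_{i=0}^k\varrho_i^2=\tau^2\langle f,V^{-1}(V-\tau I)V^{-1}f\rangle\le\frac{\tau\|f\|^2}4\le\frac{n\rho}4.$$
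When $W_0$ is also drawn from $P$, the $k+1$ points are exchangeable. Hence
$$\int\omega_{k,f}\,d\mathcal D\le\frac{n\rho}{16\beta(k+1)}\le\frac{K\beta}8,$$
which proves (11).

**Step 3: moments of the weights.** Let $J_k(f)=\int w_k(z,z')f(z')\,dP(z')$. Treating $z'$ as $W_{k+1}$ and using exchangeability and (7), we obtain
$$\mathbb EJ_k(f)=\mathbb ES_{k+1},\qquad\mathbb E\int w_k(z,\cdot)^2\,dP=(k+1)\,\mathbb E\sum_{i\ge1}H_{0i}^2\le(k+1)h_{k+1}.\tag{12}$$

For the second moment of $J_k$, treat the two integration variables as $W_{k+1}$ and $W_{k+2}$. With $H$ now referring to sample size $k+2$, exchangeability gives
$$\mathbb EJ_k(f)^2=\frac{k+1}{k+2}\,\mathbb E\sum_{\substack{i,j\ge1\\i\ne j}}q_iq_jH_{0i}^{(j)}H_{0j}^{(i)}.$$
By (8), the sum equals the following, with all indices at least one:
$$\sum_{i\ne j}q_iq_jH_{0i}H_{0j}+2\sum_j\frac{H_{0j}^2\,q_j}{1-H_{jj}}\sum_{i\ne j}H_{ij}q_i+\sum_{i\ne j}\frac{q_iq_jH_{0i}H_{0j}H_{ij}^2}{(1-H_{ii})(1-H_{jj})}.$$

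- The first term is at most $S_{k+2}^2$.
- In the second, the inner sum is $(Hq)_j-H_{jj}q_j-H_{0j}q_0$, which has absolute value at most $3$. So the term is at most $6\Xi$.
- By AM–GM and (7), the third is at most $\sum_i\frac{H_{0i}^2}{(1-H_{ii})^2}\sum_{j\ne i}H_{ij}^2\le\Xi$.

Thus $\mathbb EJ_k(f)^2\le\mathbb ES_{k+2}^2+7(k+2)(h_{k+1}-h_{k+2})$. Now use
$$(J_k-q_0)^2=(J_k^2-q_0^2)-2q_0(J_k-q_0),\qquad S_{k+2}^2-q_0^2\le3|S_{k+2}-q_0|.$$
Together with (10) and (12), these give
$$\mathbb E(J_k(f)-f(z))^2\le3(h_{k+2}+r_{k+2})+2(h_{k+1}+r_{k+1})+7(k+2)(h_{k+1}-h_{k+2}).\tag{13}$$
The random sample size $M$ is there to control the last term. Its average over $k=M$ is at most $21h_{n/2}$, since $(k+2)/(n/2)\le3$ and the differences telescope.

**Step 4: the estimator.** The variables $M,W_1,\dots,W_{n-1}$ are independent of everything in block $s$, including $\bar f$. This holds for an adaptive adversary too, because they are generated after the block. Hence (11)–(13) apply with $f=\bar f$, and (2) remains valid conditionally on these variables.

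Define $\omega(x)=\mathbb E[\omega_{M+1,\bar f}(x)+\omega_{M+2,\bar f}(x)]$ and $\lambda=\bar b(z)+\omega(x)$. By (9) and (11), $\int(\bar b+\omega)\,dP\le2\epsilon$. Also $\mathbb E[h_{M+j}+r_{M+j}]\le2\lambda$ for $j=1,2$.

Write
$$\tilde\ell=\frac1n\sum_{t\in I_s}w_M(z,Z_t)Y_t=J_M(\bar f)+\mathcal N.$$
By (2), given $M$ and the $W_i$, the term $\mathcal N$ is an average of $n$ martingale differences. So $\mathbb E\mathcal N=0$, and (2) and (12) give $\mathbb E\mathcal N^2\le2h_{n/2}\le2\lambda$. It follows from (10), (12) and (13) that
$$|\mathbb E[\tilde\ell-\bar\ell(z)]|\le2\lambda,\qquad\mathbb E(\tilde\ell-\bar\ell(z))^2\le2(10+21)\lambda+4\lambda=66\lambda.$$

Since $|\bar\ell|\le1$, clipping to $[-2,2]$ does not increase the squared error. It moves $\tilde\ell$ by at most
$$\max\{0,|\tilde\ell-\bar\ell(z)|-1\}\le(\tilde\ell-\bar\ell(z))^2/4.$$
The clipped estimate therefore has bias at most $(2+66/4)\lambda\le19\lambda$ in absolute value. Subtracting $20b$ gives the first two claims of the lemma. Finally, $b^2\le2b$ gives $\mathbb E\xi^2\le132\lambda+1600\bar b\le\lambda/\eta$. ∎

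### A.2 Proof of Lemma 8

We have $\Delta\le2$ because $\mathcal V\le1$ and $|G|\le1$.

The policy $p$ was fixed before block $s-1$. The $n$ initial vectors and the $n$ vectors $\psi_t$ are therefore i.i.d.; call them $\chi_1,\dots,\chi_{2n}$. Their second moment $\Gamma$ satisfies
$$\|f\|_\Gamma^2=\tfrac12\int\operatorname{Var}_{a\sim p(\cdot|x)}(f(x,a))\,d\mathcal D(x).$$
So $2\Gamma\preceq\Sigma_s$. With $\bar\Lambda=\tau I+2n\Gamma$, we also have $\|\bar f\|^2_{\bar\Lambda}\ge n\mathcal V$.

**Step 1: a pathwise bound.** Let $\Lambda_t,u_t$ be the values after round $t$, and let $\Lambda,u$ be the final values. Put $\hat v_t=\langle\psi_t,\Lambda_t^{-1}u_{t-1}\rangle$. Sherman–Morrison gives $\|u_{t-1}\|^2_{\Lambda_{t-1}^{-1}}\ge\|u_{t-1}\|^2_{\Lambda_t^{-1}}+\hat v_t^2$, and hence
$$\|u_t\|^2_{\Lambda_t^{-1}}-\|u_{t-1}\|^2_{\Lambda_{t-1}^{-1}}\le2y_t\hat v_t-\hat v_t^2+\tfrac14\|\psi_t\|^2_{\Lambda_t^{-1}}.$$
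Since $|y_t|\le\frac12$, clipping gives $2y_t\hat v_t-\hat v_t^2\le y_t^2-(y_t-v_t)^2\le2y_tv_t$. Summing over the block, with $\mathcal L=\sum_t\|\psi_t\|^2_{\Lambda_t^{-1}}$, yields
$$nG\ge2\|u\|^2_{\Lambda^{-1}}-\tfrac12\mathcal L\ge\tfrac18\langle\bar f,u\rangle-\tfrac1{512}\|\bar f\|_\Lambda^2-\tfrac12\mathcal L.\tag{14}$$
The last step is $\|u\|^2_{\Lambda^{-1}}\ge2\langle f,u\rangle-\|f\|^2_\Lambda$ with $f=\bar f/32$.

Write $u=\frac n4\Gamma\bar f+\zeta$, where $\zeta=\sum_t(y_t\psi_t-\frac14\Gamma f_t)$ is a martingale sum by (3). Let $\Upsilon=\sup_{f\in\mathcal B}(\|f\|_\Lambda^2-2\|f\|^2_{\bar\Lambda})\ge0$. Using $\tau\|\bar f\|^2\le n\rho$,
$$\langle\bar f,u\rangle\ge\tfrac18\big(\|\bar f\|^2_{\bar\Lambda}-n\rho\big)-\tfrac1{16}\|\bar f\|^2_{\bar\Lambda}-4\|\zeta\|^2_{\bar\Lambda^{-1}},\qquad\|\bar f\|^2_\Lambda\le2\|\bar f\|^2_{\bar\Lambda}+\Upsilon.$$
Substituting into (14) leaves the coefficient $1/256$ on $\|\bar f\|^2_{\bar\Lambda}$. Therefore
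$$n\Delta\le\tfrac1{64}n\rho+\tfrac12\|\zeta\|^2_{\bar\Lambda^{-1}}+\tfrac1{512}\Upsilon+\tfrac12\mathcal L.\tag{15}$$

**Step 2: expectations.** Lemma 3 gives $\mathbb E\mathcal L\le D$ and $\mathbb E\|\zeta\|^2_{\bar\Lambda^{-1}}\le\frac n4\operatorname{tr}(\Gamma\bar\Lambda^{-1})\le D/8$.

We bound $\Upsilon$ by an offset Rademacher argument in the spirit of Liang et al. (2015). We use the following contraction inequality (Meir and Zhang, 2003). Let $\varepsilon_i$ be independent uniform signs. If $|g_i(f)-g_i(f')|\le|\tilde g_i(f)-\tilde g_i(f')|$ for all $i,f,f'$, then for any function $c_0$,
$$\mathbb E\sup_f\Big[c_0(f)+\sum_i\varepsilon_ig_i(f)\Big]\le\mathbb E\sup_f\Big[c_0(f)+\sum_i\varepsilon_i\tilde g_i(f)\Big].$$

The difference $\|f\|^2_\Lambda-\|f\|^2_{\bar\Lambda}$ is the centered sum of the variables $\langle f,\chi_i\rangle^2$. Moreover, $|\langle f,\chi_i\rangle|\le1$ on $\mathcal B$, and squaring is $2$-Lipschitz on $[-1,1]$. Symmetrization and contraction give
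$$\mathbb E\Upsilon\le\mathbb E\sup_{f\in\mathcal B}\Big[2\sum_i\varepsilon_i\langle f,\chi_i\rangle^2-\|f\|^2_{\bar\Lambda}\Big]\le\mathbb E\sup_{f\in\mathcal B}\Big[4\Big\langle f,\sum_i\varepsilon_i\chi_i\Big\rangle-\|f\|^2_{\bar\Lambda}\Big].$$
The right side is at most $4\,\mathbb E\|\sum_i\varepsilon_i\chi_i\|^2_{\bar\Lambda^{-1}}=4F(2n\Gamma)\le4D$. By (15), $n\,\mathbb E\Delta\le n\rho+D\le n\epsilon$. ∎

## Appendix B. Proof of Theorem 2

We combine the testing argument of Auer et al. (2002) with a partition into cells, as in Rigollet and Zeevi (2010). Two further points need care. Each action must be good in few cells, and every realized loss function, noise included, must lie in the unit ball of $\mathcal H$.

**Lemma 9.** *Suppose $\mathbf 1\in\mathcal H$ and $mK\le T$. Suppose $u_1,\dots,u_m\in\mathcal H$ take values in $[0,1]$, have disjoint supports, and satisfy*
$$\int u_i\,d\mathcal D=\frac{p_0}m,\qquad\Big\|\sum_{i\in I}u_i\Big\|_{\mathcal H}^2\le C_m|I|\quad\text{for all }I\subseteq[m].$$
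*Let $L=\lceil2m/K\rceil$ and $\gamma=\min\{\frac14\sqrt{mK/T},\,(LC_m)^{-1/2}\}$. Then for every learner, some fixed admissible sequence of $[0,1]$-valued losses forces*
$$R_T\ge\frac{p_0\gamma T}{48\|\mathbf 1\|_{\mathcal H}}.$$

*Proof.* Draw $\theta\in[K]^m$ uniformly among the vectors that use each action at most $L$ times. Let $U_t$ be i.i.d. uniform on $[0,1]$. Let $b=1/(2\|\mathbf 1\|_{\mathcal H})$, which is at most $\frac12$ because $\kappa(x,x)\le1$. Set
$$\ell_t(x,a)=b\Big(U_t-\gamma\,U_t(1-U_t)\sum_{i:\theta_i=a}u_i(x)\Big).$$
These losses lie in $[0,1]$ and have norm at most $\frac12+\frac b4\le1$.

Let $N_{i,a}=\sum_tu_i(X_t)\mathbb I\{A_t=a\}$ and $N_i=\sum_aN_{i,a}$. Against the policy that plays $\theta_i$ on the support of $u_i$, the expected regret is
$$\frac{b\gamma}6\sum_i\mathbb E[N_i-N_{i,\theta_i}].\tag{16}$$

For $0\le\alpha\le\frac14$, let $Q_\alpha$ be the law of $U-\alpha U(1-U)$. This map is an increasing bijection of $[0,1]$, and $dQ_0/dQ_\alpha$ at the image of $U$ equals its derivative $1-\alpha(1-2U)$. Hence
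$$\mathrm{KL}(Q_0\|Q_\alpha)\le\chi^2(Q_0\|Q_\alpha)=\alpha^2/3.$$

Fix $i$, and condition on all the contexts and on $(\theta_j)_{j\ne i}$. This fixes $N_i$. At most $(m-1)/L<K/2$ actions have already been used $L$ times. So $\theta_i$ is uniform on a set of $k>K/2$ actions, and in particular $k\ge2$.

Let $\mathbb E_a$ refer to $\theta_i=a$, and let $\mathbb E_0$ refer to the losses with $u_i$ deleted. By the chain rule and $u_i^2\le u_i$, the divergence from the second law to the first is at most $\gamma^2\mathbb E_0N_{i,a}/3$. Pinsker's inequality gives
$$\mathbb E_aN_{i,a}\le\mathbb E_0N_{i,a}+\gamma N_i\sqrt{\mathbb E_0N_{i,a}/6}.$$
Averaged over the $k$ actions, the right side is at most $N_i/2+\gamma N_i^{3/2}/\sqrt{3K}$.

Now remove the conditioning. We have $\mathbb EN_i=p_0T/m$ with $p_0\le1$, and
$$\mathbb EN_i^{3/2}\le\sqrt{\mathbb EN_i\,\mathbb EN_i^2}\le\mathbb EN_i\sqrt{1+\mathbb EN_i}\le\mathbb EN_i\sqrt{2T/m}.$$
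The choice of $\gamma$ then gives $\mathbb EN_{i,\theta_i}\le\frac34\mathbb EN_i$. So (16) is at least $b\gamma p_0T/24$, and some realization of $(\theta,U_1,\dots,U_T)$ attains this value. ∎

Note that $L\le3\max\{1,m/K\}$. To prove Theorem 2, it therefore suffices to find such functions with $p_0$ constant, $m_*/C\le m\le T/K$, and
$$mC_m\max\{K,m\}\le CT.\tag{17}$$
Indeed, $\gamma$ is then of order at least $\sqrt{m_*K/T}$.

**Bounded eigenfunctions.** Let $\mathcal X\subset\mathbb R$ be the Cantor set, identified with $\{-1,1\}^{\mathbb N}$, and let $\mathcal D$ be uniform. Let $\mathsf w_j(x)$ be the product of the coordinates selected by the binary digits of $j-1$. These Walsh functions are continuous, orthonormal and $\pm1$-valued, and $\mathsf w_1=\mathbf 1$. Decrease $g$ if necessary so that $\sum_j\mu_j\le1$, and set
$$\kappa(x,x')=\sum_j\mu_j\mathsf w_j(x)\mathsf w_j(x').$$

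For $m$ a power of two, let the $u_i$ be the indicators of the $m$ cells determined by the first $\log_2m$ coordinates. They lie in the span of $\mathsf w_1,\dots,\mathsf w_m$, where $\|h\|^2_{\mathcal H}\le\|h\|^2_{L^2}/\mu_m$. Thus $p_0=1$, and we may take $mC_m=1/\mu_m$.

- For polynomial decay, let $m$ be the largest power of two not exceeding $m_*$. Then $Km^c\le T$ and $m^{c+1}\le T$, which gives (17) and $mK\le T$.
- For exponential decay, let $m$ be the largest power of two not exceeding $1+\ln(T/K)/(c+1)$. Then $m_*/(2c+2)\le m\le T/K$. Also $e^{cm}\max\{K,m\}\le Ke^{(c+1)m}\le e^{c+1}T$, which gives (17).

**Matérn kernels.** Here $\mathcal H$ consists of the restrictions to $[0,1]^d$ of functions in the Sobolev space $H^\alpha(\mathbb R^d)$, with $\alpha=\nu+d/2$, and the norms are equivalent (Wendland, 2005, Chapter 10). In particular, $\mathbf 1\in\mathcal H$.

Fix a nonzero smooth function $u:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. Let $r=\lfloor m_*^{1/d}\rfloor$ and $m=r^d$. Take $u_i(x)=u(rx-i)$ for $i\in\{0,\dots,r-1\}^d$, so that $p_0=\int u$.

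Let $h=\sum_{i\in I}u_i$ and $k=\lceil\alpha\rceil$. Disjointness of the supports gives $\|h\|_{L^2}^2\le C|I|r^{-d}$ and $\|h\|^2_{H^k}\le C|I|r^{2k-d}$. Hölder's inequality in the Fourier domain then gives
$$\|h\|_{H^\alpha}^2\le\|h\|_{L^2}^{2(1-\alpha/k)}\|h\|_{H^k}^{2\alpha/k}\le C|I|r^{2\alpha-d}=C|I|m^{c-1}.$$
Since $2^{-d}m_*\le m\le m_*$, condition (17) follows as in the polynomial case above. ∎

## Appendix C. Implementing the algorithm

Let $\Phi$ be the operator whose columns are finitely many feature vectors. The identity
$$(\tau I+\Phi\Phi^*)^{-1}=\tau^{-1}\big(I-\Phi(\tau I+\Phi^*\Phi)^{-1}\Phi^*\big)$$
expresses every quantity in Section 3 through kernel evaluations and matrices of order at most $2n$. With incremental updates of the inverse, Algorithm 1 costs $O(n^3)$ per block, apart from evaluating $p_s$.

For the estimator, put $\mathsf k(z,z')=\langle\phi(z),V_M^{-1}\phi(z')\rangle$. A rank-two update gives
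$$w_M(z,z')=\frac{(M+1)\,\mathsf k(z,z')}{(1+\mathsf k(z,z))(1+\mathsf k(z',z'))-\mathsf k(z,z')^2}.$$
The value at $(x,a)$ involves only the stored pairs with action $a$. After $O(n^3)$ preprocessing, all $K$ values $\hat\ell_s(x,\cdot)$ therefore cost $O(n^2+K)$ in total.

Each context is evaluated under at most three base policies, and each policy involves at most $T/n$ estimates. The total cost is $O(Tn^2+T^2(n+K/n))$. This is $O(T^3)$, because $K\le T$ and active blocks exist only when $n\le T/3$.
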